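# Calibrated Beta-Sorted Portfolios: Minimax Rates and Uniform Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta-sorted portfolios measure expected returns as a function of factor exposures that must themselves be estimated. We add a calibration step that removes the leading effects of first-step error. Suppose there are $n$ assets, $T$ dates and $d$ factors, expected returns have smoothness $s$ in beta, and the coefficient paths have smoothness $r$ in time. Up to logarithms, no estimator of average conditional expected returns at exposure $\beta$ converges faster than
$$\|\beta\|T^{-1/2}+(nT)^{-s/(2s+d)}+n^{-s/d}+T^{-rs/(2r+1)}.$$
The calibrated estimator attains this rate over an explicit range of smoothness. For $s=2$, we obtain asymptotic normality with $r>1/2$ away from the origin and $r>1$ at the origin, where existing theory requires $r>1$ and $r>3$. The threshold $1/2$ cannot be lowered. We also give confidence intervals that are asymptotically exact as $\beta$ approaches zero, and a simultaneous confidence band.

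## 1 Introduction

Whether exposure to a risk factor is rewarded is a basic question in empirical asset pricing. A common way to answer it is to estimate each asset's beta by a rolling regression, group assets with similar estimates, and average the portfolio returns over time. Cattaneo, Crump, Feng and Wang (2026), henceforth CCFW, gave this procedure an econometric theory. They identify its target as the sample average of conditional expected returns (SACER) and prove uniform consistency (their Theorem 3.1). With $J$ portfolios per factor, they prove asymptotic normality at rate $\sqrt T$ for fixed $\beta\ne0$ and at rate $\sqrt{nT/J^d}$ for $\beta=0$ (their Theorem 4.1).

The first step limits this theory. A single window of length $H$ must be long enough to make an errors-in-variables bias of order $1/H$ negligible, and short enough to track the betas. These demands can be incompatible. We give an example with linearly drifting betas in which ordinary rolling regressions leave a bias at least of order $T^{-1/2}$ for every admissible $H$.

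We therefore use two windows. A long window sorts the assets, and a short recent window corrects the fit inside each portfolio. The corrected estimate is still the return on a strategy that can be formed in real time. Sorting error then matters only because it limits how narrow the portfolios can be, so it enters the rate at the power $s$.

This leads to three results. First, we determine the minimax rate for the SACER, including a term that measures the cost of not observing the betas. Second, we prove asymptotic normality for much rougher beta paths, and along sequences of evaluation points that may drift to zero. Third, we give asymptotically exact intervals near the origin and a simultaneous band. The corresponding procedure of CCFW is conservative near the origin and is not simultaneous.

The closest work is CCFW, from which we take the model, the estimand and the distinction between the two rates. Sorts on observed characteristics are studied by Cattaneo, Crump, Farrell and Schaumburg (2020). Separating the ranking period from the estimation period goes back to Black, Jensen and Scholes (1972) and Fama and MacBeth (1973). Betas from disjoint samples serve as instruments in Jegadeesh et al. (2019), Anatolyev and Mikusheva (2022), and the specification test of CCFW. In each case the instrumented relation is linear.

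Our work also relates to the literature on estimated regressors. Hausman et al. (1991) treat polynomial regression with repeated measurements, and Evdokimov and Zeleneev (2024) reduce nonparametric errors-in-variables bias to third or fourth order. Bonhomme, Jochmans and Weidner (2026) and Huang (2026) construct orthogonal moments for finite-dimensional parameters. Wu et al. (2026) study regression on estimated covariates and leave lower bounds open. Our construction borrows two further ideas: unbiased estimation of polynomials by products of independent estimates (Halmos, 1946), and matrix inversion by iterating with independent samples (Agarwal, Bullins and Hazan, 2017).

All proofs are in the Appendix. Limits are taken as $n,T\to\infty$, and "w.p.a.1" means with probability approaching one. Constants $c,C>0$ may change between lines. The Hölder-$s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the highest ones. We write $\ell=\log(nT)$.

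## 2 Model setup

### 2.1 Modeling returns

We observe returns $R_{it}$ and factors $f_t\in\mathbb R^d$ for $i\le n$ and $1-T\le t\le T$. Dates $t\le0$ are used only to initialize the first step. The factors are adapted to a filtration $\mathcal G_t$, and $\tilde f_t=f_t-\mathbb E[f_t\mid\mathcal G_{t-1}]$. As in CCFW,
$$R_{it}=\alpha_{it}+\beta_{it}^\top f_t+\varepsilon_{it}=M_t(\beta_{it})+\varepsilon_{it},\qquad M_t(\beta)=\mu_t(\beta)+\beta^\top\tilde f_t ,$$
where $\mu_t$ is the conditional expected return function. The target is the SACER,
$$\bar\mu(\beta)=\frac1T\sum_{t=1}^T\mu_t(\beta),$$
on a compact set $\mathcal B$. We write $\bar f=T^{-1}\sum_{t=1}^T\tilde f_t$.

### 2.2 The calibrated estimator

Fix a degree $q\ge1$. A polynomial $g$ of degree at most $q$ has a unique *polar form* $g^\sharp(x_1,\dots,x_q)$ that is symmetric, affine in each argument, and satisfies $g^\sharp(x,\dots,x)=g(x)$. For a product of affine functions, it is obtained by evaluating the factors at distinct arguments and averaging over all such assignments. For example, if $d=1$ and $q=2$, then $x$ becomes $(x_1+x_2)/2$ and $x^2$ becomes $x_1x_2$. Evaluated at independent unbiased estimates of $\beta$, the polar form is unbiased for $g(\beta)$.

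Choose window lengths $H$ and $L$ with $H+L\le T$, and a number of rounds $K\ge1$. At each date $t$, proceed as follows.

**Step One.** Divide the dates $t-L,\dots,t-1$ into $Kq$ disjoint sets $W_t^{kj}$, for $k\le K$ and $j\le q$. The default is the residue classes modulo $Kq$. On each set, regress $R_{iu}$ on $(1,f_u^\top)$ interacted with a polynomial of degree $p_0$ in $t-u$. The coefficient on $f_u$ is the *calibration beta* $\hat\beta_{it}^{kj}$. The same regression on the preceding $H$ dates gives the *sorting beta* $\hat\beta_{it}$.

**Step Two.** Form portfolios by partitioning the sorting betas into cells. In each cell, let $g_0$ be the least-squares fit of $R_{it}$ on a polynomial of degree $q$ in $\hat\beta_{it}$.

**Step Three.** For $k=1,\dots,K$, compute the residuals
$$\hat u^k_{it}=R_{it}-g_{k-1}^\sharp(\hat\beta_{it}^{k1},\dots,\hat\beta_{it}^{kq}).$$
Fit them by the regression of Step Two, and add the fit to $g_{k-1}$ to obtain $g_k$.

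Let $\hat M_t(\beta)=g_K(\beta)$, computed in the cell containing $\beta$, and let $\hat\mu(\beta)=T^{-1}\sum_t\hat M_t(\beta)$. Then $\hat M_t(\beta)$ is a linear combination of date-$t$ returns whose weights are known at $t-1$ and sum to one. Taking $L=0$ and omitting Step Three gives the estimator of CCFW.

## 3 Convergence rate of calibrated portfolios

We begin with the data-generating process.

**Assumption 1 (DGP).** There is a sigma field $\mathcal E$ that contains every $\mathcal G_t$ and makes every $\mu_t$ and $\beta_{it}$ measurable. For some $s>1$ and some $p\ge4$ with $p>d$:

(i) given $\mathcal E$, the $\varepsilon_{it}$ are independent and centered, with $\mathbb E[|\varepsilon_{it}|^p\mid\mathcal E]\le C$;

(ii) each $\mu_t$ has Hölder-$s$ norm at most $C$ on a fixed neighborhood of $\mathcal B$;

(iii) $\mathbb E\|\tilde f_t\|^p\le C$.

This is weaker than the assumption CCFW use for inference, although (i) is stronger than what their consistency theorem needs. From now on $q=\lceil s\rceil-1$. Let $\mathcal H_t$ be generated by $\mathcal E$ and the errors up to date $t$, and let $\mathcal H_t^-=\mathcal H_{t-L-1}$.

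Each calibration beta has the form $\sum_{u\in W_t^{kj}}c^{kj}_{tu}R_{iu}$ with $\mathcal E$-measurable coefficients. Let $\breve\beta_{it}^{kj}$ be its conditional mean given $\mathcal E$.

**Assumption 2 (First step).** The sorting betas are $\mathcal H_t^-$-measurable. For nonrandom sequences $\mathsf R$ and $\mathsf B$, w.p.a.1 and for all $i,t,k,j$,
$$\sum_u\|c^{kj}_{tu}\|^2\le\frac{CK}L,\qquad \|\breve\beta^{kj}_{it}-\beta_{it}\|\le\mathsf B,\qquad\|\hat\beta_{it}-\beta_{it}\|\le\mathsf R .$$

Thus $\mathsf R$ is the total error from the long window, whereas $\mathsf B$ is only the smoothing bias from the short one.

Put $N=n/J^d$. Give each cell $P$ a reference point $x_P\in P$ and the basis $\pi_P(x)=(J^{|\nu|}(x-x_P)^\nu)_{|\nu|\le q}$. Let $n_P$ be the number of its assets, and let $Q_P$ be the average of $\pi_P(\hat\beta_{it})\pi_P(\hat\beta_{it})^\top$ over them.

**Assumption 3 (Partition).** The date-$t$ cells and reference points are $\mathcal H_t^-$-measurable, and $J\to\infty$. W.p.a.1, at every date the cells cover $\mathcal B$, and each cell meeting $\mathcal B$ has diameter at most $C/J$, $n_P\ge cN$, and $\lambda_{\min}(Q_P)\ge c$.

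CCFW verify conditions of this form for quantile portfolios, and Lemma A.2 gives primitive conditions for Assumptions 2 and 3. For results that are simultaneous in $\beta$ we use a *lattice partition*. This means that all cells are unions of cubes from one nonrandom lattice of mesh $c/J$, which has a cube centered at the origin. Rounding the breakpoints achieves this.

Define
$$\delta=J(\mathsf R+\mathsf B)+\frac{1+(J\sqrt{K/L})^q}{\sqrt N},\qquad \Delta=J^{-s}+\mathsf B+(C_*\delta)^K\mathsf R ,$$
where $C_*\ge1$ depends only on the constants in the assumptions.

**Theorem 3.1 (Convergence rate).** *Suppose Assumptions 1–3 hold and $\delta\to0$. The number of rounds $K$ may grow.*

*(a) For every nonrandom sequence $\beta\in\mathcal B$,*
$$\hat\mu(\beta)-\bar\mu(\beta)=\beta^\top\bar f+O_{\mathbb P}\Big(\sqrt{KJ^d/(nT)}+\Delta\Big).$$

*(b) For a lattice partition and any $\gamma>d/p$,*
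$$\sup_{\beta\in\mathcal B}\frac{|\hat\mu(\beta)-\bar\mu(\beta)-\beta^\top\bar f|}{(1+J\|\beta\|)^\gamma}=O_{\mathbb P}\Big(\sqrt{KJ^d/(nT)}+\Delta\Big).$$

The general bound of CCFW contains $\mathsf R$, and their refined pointwise bound contains $\mathsf R^2$, $1/H$ and the smoothing bias of the sorting window. Here each round multiplies the contribution of sorting error by $C_*\delta$. The remaining restriction on sorting accuracy is $J\mathsf R\to0$, which allows $J^{-s}$ to approach $\mathsf R^s$.

### 3.1 The minimax rate

Let $\mathcal B=[-1,1]^d$, and fix a sufficiently large constant $C_0$. Let $\mathcal P(r,s)$ be the class of processes that satisfy Assumption 1 with constant $C_0$ and the following conditions.

1. $\|f_t\|\le C_0$, $\operatorname{Var}(f_t\mid\mathcal G_{t-1})\succeq I/C_0$, and $\mathbb E[e^{x\varepsilon_{it}}\mid\mathcal E]\le e^{C_0x^2}$ for all $x$.
2. $\alpha_{it}=\alpha_i(t/T)$ and $\beta_{it}=\beta_i(t/T)$, for possibly random paths of Hölder-$r$ norm at most $C_0$.
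3. At each date, $\beta_{1t},\dots,\beta_{nt}$ are independent, with densities between $1/C_0$ and $C_0$ on $[-2,2]^d$.

Write
$$\psi_1=(nT)^{-s/(2s+d)},\qquad\psi_2=n^{-s/d},\qquad\psi_3=T^{-rs/(2r+1)}.$$

**Theorem 3.2 (Minimax rate).** *Let $r>0$, $s>1$ and $\log n\asymp\log T$.*

*(a) There is $c>0$ such that, for all large $T$, all $\beta\in\mathcal B$, and every estimator $\tilde\mu$ based on the returns and factors,*
$$\sup_{\mathcal P(r,s)}\mathbb P\left(|\tilde\mu-\bar\mu(\beta)|\ge c\Big[\frac{\|\beta\|}{\sqrt T}+\psi_1+\psi_2+\frac{\psi_3}{\ell^{s}}\Big]\right)\ge\frac14 .$$

*(b) Suppose either that $2r>q+1/(s-1)$, or that $2r>s-1$ and $n\ge T^{q+d/2}$. With tuning parameters depending only on $(n,T,r,s,d)$, along every sequence of processes in $\mathcal P(r,s)$ and points in $\mathcal B$,*
$$\hat\mu(\beta)-\bar\mu(\beta)=O_{\mathbb P}\Big(\frac{\|\beta\|}{\sqrt T}+\ell^{2s+1}(\psi_1+\psi_2+\psi_3)\Big).$$
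*If $\psi_1\ge T^\eta(\psi_2+\psi_3)$ for some $\eta>0$, the factor $\ell^{2s+1}$ can be removed by taking $K$ to be a large constant.*

The first three terms of the lower bound are present even when betas are observed. They reflect factor risk, idiosyncratic noise, and the spacing between betas. The term $\psi_3$ is the price of estimating the betas. It is the $s$-th power of the usual rate for estimating a single path.

For $s=2$ and $r>1$, the two bounds agree up to logarithms for all polynomially related $n$ and $T$. For example, take $d=1$, $r=s=2$ and $n\ge T$. The optimal rate at the origin is then $T^{-4/5}$ up to logarithms. The bound of CCFW contains $1/H+(H/T)^2$, which is at least of order $T^{-2/3}$.

## 4 Inference for calibrated portfolios

In this section $K$ is fixed.

**Assumption 4 (Memory and factor variance).** (i) The date-$t$ sorting betas, cells and reference points depend only on $\mathcal E$ and the errors dated $t-L-H,\dots,t-L-1$, and $H+L=o(T)$. (ii) $T^{-1}\sum_t\operatorname{Var}(f_t\mid\mathcal G_{t-1})\to_{\mathbb P}\Omega$, a nonrandom positive definite matrix.

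### 4.1 Asymptotic normality

Let $P$ be the date-$t$ cell containing $\beta$. The least-squares weights of Step Two are
$$w_{it}(\beta)=n_P^{-1}\pi_P(\beta)^\top Q_P^{-1}\pi_P(\hat\beta_{it})\,\mathbb 1\{\hat\beta_{it}\in P\}.$$
Let $g$ be the degree-$q$ Taylor polynomial of $M_t$ at $x_P$, and set
$$u_{it}=\varepsilon_{it}-g^\sharp(\hat\beta_{it}^{K1},\dots,\hat\beta_{it}^{Kq})+g^\sharp(\breve\beta_{it}^{K1},\dots,\breve\beta_{it}^{Kq}).$$
The idiosyncratic leading term is $S(\beta)=T^{-1}\sum_t\sum_iw_{it}(\beta)u_{it}$. Terms are set to zero when the bounds in Assumptions 2 and 3 fail, as described in Section A.1. Define
$$\Sigma_\varepsilon(\beta)=\operatorname{Var}(S(\beta)\mid\mathcal E),\qquad\Sigma(\beta)=\frac{\beta^\top\Omega\beta}T+\Sigma_\varepsilon(\beta),\qquad\tau(\beta)=\frac{\|\beta\|+N^{-1/2}}{\sqrt T}.$$

**Theorem 4.1 (Asymptotic normality).** *Suppose Assumptions 1–4 hold and $\delta\to0$. Let $\beta\in\mathcal B$ be a nonrandom sequence with $\Delta=o(\tau(\beta))$ that satisfies one of the following:*

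*(a) $N\|\beta\|^2\to\infty$;*

*(b) $N\|\beta\|^2\to0$ and $1/(NT\Sigma_\varepsilon(\beta))=O_{\mathbb P}(1)$;*

*(c) $NT\Sigma_\varepsilon(\beta)=\sigma_n^2+o_{\mathbb P}(1)$ for nonrandom $\sigma_n$ bounded away from zero.*

*Then*
$$\frac{\hat\mu(\beta)-\bar\mu(\beta)}{\sqrt{\Sigma(\beta)}}\rightsquigarrow\mathcal N(0,1).$$

Case (a) includes every fixed $\beta\ne0$. Case (b) includes the origin, under the same type of nondegeneracy condition as in CCFW but without placing a breakpoint at zero.

Case (c) covers the transition region, where the two variance components have the same order. It is the idiosyncratic counterpart of Assumption 4(ii). As an illustration, take a process in $\mathcal P(r,s)$ with $\mu_t\equiv0$, i.i.d. centered factors, independent standard normal errors, constant uniform betas and cubic cells. Then $N\sum_iw_{it}^2$ is bounded and asymptotically nonrandom, while the calibration part of $S$ is a martingale in $f_t$ with variance $O(1/(NLT))$. Hence (c) holds when $L\to\infty$.

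### 4.2 Feasible inference

We cluster the last-round residuals by asset, as in Arellano (1987):
$$\hat\Sigma_\varepsilon(\beta)=\frac1{T^2}\sum_i\Big(\sum_tw_{it}(\beta)\hat u_{it}^K\Big)^2,\qquad\hat\Sigma(\beta)=\frac{\beta^\top\hat\Omega\beta}T+\hat\Sigma_\varepsilon(\beta).$$
This estimator is nonnegative and needs no lag truncation. Following CCFW, $\hat\Omega$ is the average outer product of factor forecast errors. It is consistent when the forecasts of $f_t$ approach $\mathbb E[f_t\mid\mathcal G_{t-1}]$ in average squared error.

**Theorem 4.2 (Feasible inference).** *Suppose $\hat\Omega\to_{\mathbb P}\Omega$.*

*(a) Under the conditions of Theorem 4.1, $\hat\Sigma(\beta)/\Sigma(\beta)\to_{\mathbb P}1$.*

*(b) Suppose the conditions of Theorem 4.1(c) hold at $\beta=0\in\operatorname{int}\mathcal B$, the partition is a lattice partition, and $J^{d+2}/n\to0$. Then*
$$\sup_{\beta\in\mathcal B}\frac{(\hat\mu(\beta)-\bar\mu(\beta))^2}{\beta^\top\hat\Omega\beta/T+\hat\Sigma_\varepsilon(0)}\rightsquigarrow\chi^2_{d+1}.$$

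Suppose $\Delta=o((NT)^{-1/2})$ and case (c) of Theorem 4.1 holds whenever $N\|\beta\|^2$ is bounded. By a subsequence argument, the coverage of the interval $\hat\mu(\beta)\pm z_{1-\alpha/2}\hat\Sigma(\beta)^{1/2}$ then tends to exactly $1-\alpha$, uniformly over $\mathcal B$.

Part (b) gives an asymptotically exact band of the form introduced by Scheffé (1953). The factors contribute $d$ degrees of freedom, and the portfolio at the origin contributes one more.

## 5 Further discussion

### 5.1 Comparison of rate conditions

Let $s=2$, and let the paths be Hölder-$r$. The conditions behind Theorem 4.1 of CCFW require $1/H+(H/T)^r$ to be negligible relative to the standard error. For fixed $\beta\ne0$, this forces $r>1$. At the origin they also require $J^{-2}=o(T^{-1/2})$ and $TJ/(H\max\{J,\sqrt H\})\to0$. These imply $H\gg T^{5/6}$, and hence $r>3$.

Lemma A.2 translates our conditions into the following statements for the class $\mathcal P(r,s)$, with $\log n\asymp\log T$.

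* **Away from the origin.** Let $s=2$, $r>1/2$ and $n\ge T^{(d+3)/4}$. Take $J=T^{1/4+\eta}$, $L\asymp T^\eta$ and $H\asymp T^{2r/(2r+1)}$ for small $\eta$. Then $\delta$ is polynomially small and $\Delta=o(T^{-1/2})$ for large fixed $K$, so Theorem 4.1(a) applies. If $r<1/2$, Theorem 3.2(a) rules out uniform $\sqrt T$-consistency for every estimator.
* **At the origin.** Let $s=2$ and $r>1$, and suppose $\psi_1$ dominates $\psi_2+\psi_3$ by a power of $T$. Multiply $J$ in (A.8) by a small power of $T$. Then $\delta$ stays polynomially small, and $\Delta=o((NT)^{-1/2})$ for large fixed $K$.
* **The band.** The rate conditions of Theorem 4.2(b) hold, for example, with $d=1$, $n=T$, $r=2$, $s=3$, $K=5$ and $(H,L,J)\asymp(T^{0.8},T^{0.55},T^{0.3})$.

### 5.2 Bias of the uncalibrated estimator

The next example shows that a sharper analysis of the original estimator could not replace Step Three. Let $d=1$, $\mathcal B=[-1,1]$, $\mu_t(x)=x$ and $\beta_{it}=x_i+t/T$. The $x_i$ have density proportional to $e^x$ on $[-3,3]$, the $f_t$ are uniform signs, and the errors are standard normal. All of these variables are independent.

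**Proposition 5.1.** *Let $\hat\mu_0$ be the estimator without Step Three, with $L=0$, $p_0=0$ and any $q\ge1$. Suppose the date-$t$ partition is a function of the date-$t$ sorting betas and satisfies Assumption 3. If $H/\log T\to\infty$, $H=o(T)$ and $N/\sqrt T\to\infty$, then for $\beta\in\mathcal B$,*
$$\hat\mu_0(\beta)-\bar\mu(\beta)=\beta\bar f+(1+o_{\mathbb P}(1))\Big(\frac1H+\frac H{2T}\Big).$$

The last factor is at least $\sqrt{2/T}$ for every $H$. Its first term is the small-measurement-error bias of Chesher (1991). By Section 5.1 with $r=1$, the calibrated estimator uses the same type of regression ($p_0=0$) and is correctly centered at each fixed $\beta\neq0$ when $n\ge T$.

## 6 Conclusion

Sorting on a long window and calibrating on a short one yields an investable estimator of the SACER. It is minimax optimal up to logarithms over the range in Theorem 3.2(b), and it supports inference at, near and away from zero exposure.

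Several questions remain open. We have not closed the logarithmic gaps, matched the lower bound outside the stated range, or adapted the tuning parameters to unknown smoothness. Exact inference in the transition region relies on the variance condition in Theorem 4.1(c). Finite-sample performance also remains to be studied.

## Appendix: Theory

### A.1 Setup

Let $\mathcal A\in\mathcal E$ be the event on which the first two bounds of Assumption 2 hold. Let $\mathcal A_t\in\mathcal H_t^-$ be the event on which the third bound and the requirements of Assumption 3 hold at date $t$. We multiply every date-$t$ error term by the indicator of $\mathcal A\cap\mathcal A_t$, which changes nothing w.p.a.1.

The norm $\|\cdot\|_p$ is the $L^p$ norm given $\mathcal E$, unless stated otherwise. Put $F_t=1+\|\tilde f_t\|$ and $\bar F=(T^{-1}\sum_tF_t^p)^{1/p}=O_{\mathbb P}(1)$.

For martingale differences $X_j$ in a Euclidean space, the inequality of Burkholder (1988) and Minkowski's inequality give
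$$\Big\|\sum_jX_j\Big\|_p\le C\Big(\sum_j\|X_j\|_p^2\Big)^{1/2},\tag{A.1}$$
where $C$ depends only on $p$. If $X_t$ is $\mathcal H_t$-measurable and centered given $\mathcal H_t^-$, we can apply (A.1) to each residue class modulo $L+1$. The Cauchy–Schwarz inequality then gives
$$\Big\|\sum_tX_t\Big\|_p\le C\Big(L\sum_t\|X_t\|_p^2\Big)^{1/2}.\tag{A.2}$$

### A.2 Stochastic linearization

Define $U(\beta)$ by
$$\hat\mu(\beta)-\bar\mu(\beta)=\beta^\top\bar f+S(\beta)+U(\beta).$$
Let $V(\beta)\in\mathbb R^n$ have coordinates $T^{-1}\sum_tw_{it}(\hat u^K_{it}-u_{it})$. For a set of dates $I$, let $Y_I\in\mathbb R^n$ have coordinates $Y_{I,i}=\sum_{t\in I}w_{it}u_{it}$, and let $\Phi_I=\sum_{t\in I}F_t^2$.

**Lemma A.1.** *Under the conditions of Theorem 3.1, for large $n$ and $T$,*
$$\|Y_I\|_p+\Big\|\sum_iY_{I,i}\Big\|_p+\sqrt N\max_i\|Y_{I,i}\|_p\le C\sqrt{K\Phi_I/N},\tag{A.3}$$
$$\|U(\beta)\|_p+\|V(\beta)\|_p\le C\bar F\big(\delta\sqrt{K/(NT)}+\Delta\big).\tag{A.4}$$
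*In particular, $\|S(\beta)\|_p\le C\bar F\sqrt{K/(NT)}$. The constants do not depend on $\beta$ or $K$.*

**Proof.** In Steps 1 and 2 we fix $t$ and the cell $P$ containing $\beta$, and take norms given $\mathcal H_t^-$.

*Step 1: One asset.* Write the Taylor polynomial of $M_t$ at $x_P$ as $\theta^\top\pi_P$, so that $|\theta_\nu|\le CF_tJ^{-|\nu|}$. Since $q\ge1$, it reproduces the factor term exactly. Its error is therefore at most $CJ^{-s}$ within distance $C/J$ of $x_P$.

For an asset in $P$ and $k\ge1$, put
$$z_i=\pi_P(\hat\beta_{it}),\qquad x_i^k=\pi_P^\sharp(\hat\beta_{it}^{k1},\dots,\hat\beta_{it}^{kq}),\qquad\breve x_i^k=\pi_P^\sharp(\breve\beta_{it}^{k1},\dots,\breve\beta_{it}^{kq}).$$
Set $x_i^0=\breve x_i^0=z_i$. Define $\zeta_i^k=\theta^\top(x_i^k-\breve x_i^k)$ and $\rho_i^k=M_t(\beta_{it})-\theta^\top\breve x_i^k$. Then $u_{it}=\varepsilon_{it}-\zeta_i^K$, and
$$R_{it}=\theta^\top x_i^k+\varepsilon_{it}-\zeta_i^k+\rho_i^k\qquad(0\le k\le K).\tag{A.5}$$

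The points $\hat\beta_{it}$, $\beta_{it}$ and $\breve\beta_{it}^{kj}$ all lie within $C/J$ of $x_P$. On that region, $\pi_P^\sharp$ is bounded and $CJ$-Lipschitz, and its $\nu=0$ coordinate is constant. Hence, for $k\ge1$,
$$\|z_i\|\le C,\qquad\|z_i-\breve x_i^k\|\le CJ(\mathsf R+\mathsf B),$$
$$|\rho_i^k|\le CF_t(J^{-s}+\mathsf B),\qquad|\rho_i^0|\le CF_t(J^{-s}+\mathsf R).$$

The errors $v_i^{kj}=\hat\beta_{it}^{kj}-\breve\beta_{it}^{kj}$ are centered and independent over $(i,k,j)$. By (A.1), their $L^p$ norms are at most $C\sqrt{K/L}$. Coordinate $\nu$ of $x_i^k-\breve x_i^k$ is a sum of boundedly many terms. Each term is a bounded coefficient times a product of $l$ coordinates of the vectors $Jv_i^{kj}$, with distinct $j$ and $1\le l\le|\nu|$. By independence, such a product is centered and has norm at most $C\kappa^l$, where $\kappa=J\sqrt{K/L}$. Since $J^{-|\nu|}\kappa^l\le\sqrt{K/L}$, we obtain
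$$\|x_i^k-\breve x_i^k\|_p\le C(1+\kappa^q),\qquad\|\zeta_i^k\|_p\le CF_t\sqrt{K/L}.\tag{A.6}$$

*Step 2: The recursion.* Let $\Pi y=Q_P^{-1}n_P^{-1}\sum_iz_iy_i$, and let $D_k$ be the coefficient vector of $g_k$ minus $\theta$. By (A.5), $D_0=\Pi(\varepsilon+\rho^0)$ and
$$D_k=A_kD_{k-1}+\Pi(\varepsilon-\zeta^k+\rho^k),\qquad A_k=Q_P^{-1}\frac1{n_P}\sum_iz_i(z_i-x_i^k)^\top .$$
Applying (A.1) across assets gives
$$\|A_k\|_p\le C_*\delta\le\tfrac12,\qquad\|\Pi\varepsilon\|_p\le CN^{-1/2},\qquad\|\Pi\zeta^k\|_p\le CF_t\sqrt{K/(NL)}.$$
The first inequality defines $C_*$. Iterating the recursion,
$$D_k=\sum_{j=0}^kA_k\cdots A_{j+1}\Pi(\varepsilon-\zeta^j+\rho^j)=:D_k^\varepsilon-D_k^\zeta+D_k^\rho .$$

The pairs $(A_j,\Pi\zeta^j)$ and the vector $\Pi\varepsilon$ use disjoint dates, so they are independent given $\mathcal H_t^-$. It follows that $D_k^\varepsilon$ is centered given $\mathcal H_{t-1}$ and that $D_k^\zeta$ is centered given $\mathcal H_t^-$. Independence also bounds the norm of each product by the product of the norms. Summing the geometric series yields
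$$\|D_k^\varepsilon\|_p\le\frac C{\sqrt N},\qquad\|D_k^\zeta\|_p\le CF_t\sqrt{\frac K{NL}},\qquad\|D_k^\rho\|_p\le CF_t\big(J^{-s}+\mathsf B+(C_*\delta)^k\mathsf R\big).$$

*Step 3: Averaging over time.* Let $Z_t$ be a matrix determined by $\mathcal H_t^-$ and the round-$K$ errors, with $L^p$ norm at most $C\delta$ given $\mathcal H_t^-$. It is conditionally independent of $D_{K-1}$, and multiplication by $Z_t$ preserves both centering properties. Apply (A.1) to $Z_tD^\varepsilon_{K-1}$, (A.2) to $Z_tD^\zeta_{K-1}$, and the triangle inequality to $Z_tD^\rho_{K-1}$. This gives
$$\Big\|\frac1T\sum_tZ_tD_{K-1,t}\Big\|_p\le C\bar F\big(\delta\sqrt{K/(NT)}+\Delta\big).\tag{A.7}$$

The last round of the recursion and (A.5) give
$$\hat M_t(\beta)-M_t(\beta)=\sum_iw_{it}(u_{it}+\rho_i^K)+\pi_P(\beta)^\top A_KD_{K-1}+O(J^{-s}),$$
$$\hat u^K_{it}-u_{it}=\rho_i^K-(x_i^K)^\top D_{K-1}.$$
The weights satisfy $|w_{it}|\le C/N$, $\sum_i|w_{it}|\le C$ and $\sum_iw_{it}^2\le C/N$. The terms in $\rho_i^K$ thus contribute at most $C\bar F\Delta$. To bound $U$, apply (A.7) with $Z_t=\pi_P(\beta)^\top A_K$. To bound $V$, apply it to the matrix with rows $w_{it}(x_i^K)^\top$, whose norm is at most $C(1+\kappa^q)/\sqrt N\le C\delta$. This proves (A.4).

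Finally, consider the vector $(w_{it}\varepsilon_{it})_i$, the sum of its coordinates, and $\sqrt N$ times any one coordinate. Each has norm at most $CN^{-1/2}$. By (A.6), the corresponding bound for $(w_{it}\zeta_i^K)_i$ is $CF_t\sqrt{K/(NL)}$. Summing over $t\in I$ by (A.1) and (A.2), respectively, proves (A.3). ∎

### A.3 Proof of Theorem 3.1

Part (a) follows from Lemma A.1 and Markov's inequality.

For (b), let $\mathcal C$ be a lattice cube meeting $\mathcal B$. At each date it lies in a single cell, and that cell meets $\mathcal B$. Lemma A.1 therefore applies at every point of $\mathcal C$. On $\mathcal C$, the function $S$ is a polynomial of degree at most $q$, and $U$ is such a polynomial plus a term bounded by $CJ^{-s}$.

The supremum of such a polynomial over a cube is at most $C$ times its largest absolute value on a fixed number of interpolation points. Hence $\sup_{\mathcal C}|S|$ and $\sup_{\mathcal C}|U|$ satisfy the bounds of Lemma A.1. Now sum the $p$-th moments over cubes, using
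$$\sum_{\mathcal C}\big(1+J\operatorname{dist}(0,\mathcal C)\big)^{-\gamma p}\le C\qquad(\gamma p>d).$$
This shows that the weighted suprema of $|S|$ and $|U|$ also satisfy those bounds. ∎

### A.4 Primitive conditions

**Lemma A.2.** *Consider the class $\mathcal P(r,s)$ with $p_0=\lceil r\rceil-1$ and the default calibration sets. If $L\le H$ and $L/(K\ell)\to\infty$, then Assumption 2 holds with*
$$\mathsf B=C(L/T)^r,\qquad\mathsf R=C\big\{(H/T)^r+\sqrt{\ell/H}\big\}.$$
*If also $J\to\infty$, $J\mathsf R\to0$ and $N/\ell\to\infty$, then Assumption 3 holds for every $\mathcal H_t^-$-measurable partition that covers $\mathcal B$ by rectangles with sides in $[c/J,C/J]$. Both statements are uniform over the class.*

**Proof.** Let $W$ be a first-step set of dates. Put $\Lambda=L$ for a calibration set and $\Lambda=H+L$ for the sorting set. With $y_u=(t-u)/\Lambda$, the regressors are
$$X_u=(1,f_u^\top)^\top\otimes(1,y_u,\dots,y_u^{p_0})^\top .$$
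The $y_u$ are equally spaced over a subinterval of $[0,1]$ of length at least $1/3$. Condition 1 therefore gives $|W|^{-1}\sum_{u\in W}\mathbb E[X_uX_u^\top\mid\mathcal G_{u-1}]\succeq cI$. Since $|W|/\ell\to\infty$, Azuma's inequality and a union bound show that w.p.a.1 every sample Gram matrix is at least $cI/2$.

All regression weights then have norm at most $C/|W|$, which gives the first bound in Assumption 2. The regression reproduces the Taylor polynomials of $\alpha_i$ and $\beta_i$ at $t/T$, so its conditional bias is at most $C(\Lambda/T)^r$. The sub-Gaussian tail bound and a union bound control the sorting noise by $C\sqrt{\ell/H}$.

For the second claim, compactness gives a constant $a>0$ with the following property. For every such rectangle $P$ and every unit vector $v$, we have $|v^\top\pi_P|\ge a$ on some cube of side $a/J$ inside $P$. Fix a lattice of mesh $a/(4J)$. The cube just found contains a lattice cube at distance at least $a/(4J)$ from its boundary.

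By Chernoff's inequality, w.p.a.1 every lattice cube in $[-2,2]^d$ contains between $cN$ and $CN$ true betas at every date. Because $\mathsf R=o(1/J)$, it follows that $cN\le n_P\le CN$ and $n_Pv^\top Q_Pv\ge ca^2N$. ∎

### A.5 Proof of Theorem 3.2(a)

We use the two-point method. Suppose two processes have nonrandom targets $\pm h_0$, and their data distributions are within $1/2$ in total variation. Then every estimator has error at least $h_0$ with probability at least $1/4$ under one of them. Since the bound in the theorem is at most a constant times its largest term, it suffices to treat the terms separately.

Throughout, the errors are standard normal, the $x_i$ are uniform on $[-3,3]^d$, and the $f_t$ are i.i.d. with independent $\pm1$ coordinates. These variables are mutually independent.

*Step 1: Factor risk.* For $\beta\ne0$, take $\beta_{it}=x_i$, $\alpha_{it}=0$ and $\mathbb Ef_t=\pm c\beta/(\|\beta\|\sqrt T)$. The targets are $\pm c\|\beta\|/\sqrt T$. The law of the returns given the factors is the same under both processes. The Kullback–Leibler divergence is therefore at most $Cc^2$, and Pinsker's inequality applies for small $c$.

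In the remaining steps, $\mathbb Ef_t=0$.

*Step 2: The terms $\psi_1$ and $\psi_2$.* This is the construction of Stone (1980). Take $\beta_{it}=x_i$ and $\mu_t(x)=\pm h^s\chi_0((x-\beta)/h)$, where $\chi_0$ is smooth, is supported in the unit ball, and has $\chi_0(0)=1$. Even with the $x_i$ revealed, the divergence is at most $CnTh^{2s+d}$. The two laws also coincide unless some $x_i$ is within $h$ of $\beta$, so the total variation is at most $Cnh^d$. One of these two bounds is small when $h=c\max\{(nT)^{-1/(2s+d)},n^{-1/d}\}$.

*Step 3: Construction for $\psi_3$.* As in deconvolution problems (Fan and Truong, 1993), we use an oscillation that the noise hides. Put
$$\omega=\sqrt{8\ell},\qquad m=\big\lceil(\omega^2T^{2r})^{1/(2r+1)}\big\rceil,\qquad h=\frac1{\omega\sqrt m}.$$
Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. The first is supported in $(0,1)$ and equals one on $[1/3,2/3]$. The second is nonzero and supported in $(1/3,2/3)$.

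Let $\xi_{ik}$, for $0\le k<\lfloor T/m\rfloor$, be standard normal variables clipped at $\pm\omega$, independent of each other and of everything else. With $e_1$ the first coordinate vector, define
$$\beta_{it}=x_i+\frac{e_1}{\sqrt m}\sum_k\xi_{ik}\chi_1\Big(\frac tm-k\Big),\qquad\mu_t^\pm(x)=\pm h^s\cos\Big(\frac{e_1^\top(x-\beta)}h\Big)\sum_k\chi_2\Big(\frac tm-k\Big).$$
Because $\chi_1=1$ on the support of $\chi_2$,
$$\alpha_{it}=\pm h^s\sum_k\chi_2(t/m-k)\cos(\omega\xi_{ik}+\vartheta_i),\qquad\vartheta_i=e_1^\top(x_i-\beta)/h .$$

The time-varying parts of both paths consist of disjoint smooth bumps of width $m/T$ and height at most $\omega/\sqrt m$. Their Hölder-$r$ norms are at most $C\omega m^{-1/2}(T/m)^r\le C$. The Hölder-$s$ norm of $\mu_t^\pm$ is at most $C$. Since $\omega/\sqrt m\to0$, each $\beta_{it}$ has density $6^{-d}$ on $[-2,2]^d$. Both processes therefore belong to $\mathcal P(r,s)$. Their targets are $\pm h_0$, where $h_0\ge ch^s\ge c'\ell^{-s}\psi_3$.

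*Step 4: Total variation.* Removing the clipping changes each law by at most $2nTe^{-\omega^2/2}$. Remove it, and reveal the $x_i$ and the factors. The data then split into independent asset-block pairs, together with remaining dates whose law is the same under both processes. For one pair, the vector $y=(R_{it}-x_i^\top f_t)_t\in\mathbb R^m$ has the form
$$y=\xi\mathbf a\pm\cos(\omega\xi+\vartheta)\,\mathbf b+\varepsilon,$$
where $\mathbf a$, $\mathbf b$ and $\vartheta$ are known, $\|\mathbf a\|\le1$, and $(\xi,\varepsilon)$ is standard normal.

Let $\phi_m$ be the standard normal density on $\mathbb R^m$, and define
$$\Gamma_j(y)=\frac1{2\pi}\int_0^{2\pi}\phi_m(y-\mathbf b\cos v)e^{-\mathrm ijv}\,dv .$$
Integrating by parts twice shows that $\sup_y|\Gamma_j(y)|=O(j^{-2})$. The Fourier series thus converges uniformly and can be integrated term by term. Changing the sign amounts to shifting the phase by $\pi$, so the two densities of $y$ satisfy
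$$p_+(y)-p_-(y)=2\sum_{j\text{ odd}}e^{\mathrm ij\vartheta}\int\Gamma_j(y-\xi\mathbf a)e^{\mathrm ij\omega\xi}\phi_1(\xi)\,d\xi .$$

Let $p_*$ be the density of $\xi\mathbf a+\varepsilon$. Given this vector, $\xi$ is normal with variance $(1+\|\mathbf a\|^2)^{-1}\ge1/2$. Hence, for every $y'$,
$$\Big|\int\phi_m(y'-\xi\mathbf a)e^{\mathrm ij\omega\xi}\phi_1(\xi)\,d\xi\Big|\le p_*(y')e^{-j^2\omega^2/4}.$$
Take $y'=y-\mathbf b\cos v$, average over $v$, and integrate over $y$. This gives
$$\frac12\int|p_+-p_-|\le\sum_{j\text{ odd}}e^{-j^2\omega^2/4}\le C(nT)^{-2}.$$
There are at most $nT$ pairs, so the total variation between the full laws tends to zero. ∎

### A.6 Proof of Theorem 3.2(b)

Use cubes of side $1/J$, the first step of Lemma A.2, $K=\lceil\ell\rceil$, and
$$J=\min\Big\{(nT)^{\frac1{2s+d}},\ (n/\ell^2)^{\frac1d},\ T^{\frac r{2r+1}}/\ell\Big\},\qquad L=\lceil TJ^{-s/r}\rceil,\qquad H=L+\lceil T^{\frac{2r}{2r+1}}\rceil .\tag{A.8}$$
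Then $J$ grows polynomially, $N\ge\ell^2$, $NT\ge J^{2s}$ and $T\ge J^{2+1/r}$.

Both hypotheses imply $2r>s-1$, because $q\ge s-1$. Hence $L\ge T^{1-s/(2r+1)}$ also grows polynomially. Lemma A.2 now gives $\mathsf B\le CJ^{-s}$ and
$$J(\mathsf R+\mathsf B)\le C\big(J^{1-s}+J\sqrt\ell\,T^{-r/(2r+1)}\big)\to0 ,$$
so Assumptions 2 and 3 hold.

It remains to control $\kappa^{2q}/N$, where $\kappa^2=J^2K/L\le KJ^{2+s/r}/T$. We have $\kappa^2\le KJ^{(s-1)/r}$ and $\kappa^2/N\le KJ^{2+s/r-2s}$. Therefore
$$\kappa^{2q}/N\le K^qJ^{\{q(s-1)+1\}/r-2(s-1)}.$$
The exponent is negative when $2r>q+1/(s-1)$. Under the alternative hypothesis, $\kappa\le J$ gives $\kappa^{2q}/N\le J^{2q+d}/n$. This is polynomially small because $J\le T^{r/(2r+1)}$ and $n\ge T^{q+d/2}$.

Thus $\delta\to0$, and $(C_*\delta)^K$ is smaller than any power of $1/T$. Since $\bar f=O_{\mathbb P}(T^{-1/2})$, Theorem 3.1 bounds the error by $O_{\mathbb P}(\|\beta\|T^{-1/2}+\sqrt KJ^{-s})$. The claim follows from $J^{-s}\le\ell^{2s}(\psi_1+\psi_2+\psi_3)$.

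If $\psi_1\ge T^\eta(\psi_2+\psi_3)$, then eventually $J^{-s}=\psi_1$, and every term in $\delta$ is polynomially small. A sufficiently large constant $K$ then gives $\Delta\le CJ^{-s}$. ∎

### A.7 Proof of Theorem 4.1

Lemma A.1 gives $U=o_{\mathbb P}(\tau)$, $S=O_{\mathbb P}((NT)^{-1/2})$ and $NT\Sigma_\varepsilon=O_{\mathbb P}(1)$. In all three cases, $\Sigma/\tau^2$ and its reciprocal are therefore $O_{\mathbb P}(1)$.

The $\tilde f_t$ are martingale differences with bounded fourth moments, and their average conditional variance converges to $\Omega$. The martingale central limit theorem gives
$$X:=\sqrt T\,\Omega^{-1/2}\bar f\rightsquigarrow\mathcal N(0,I_d).$$
In case (a), both $S$ and $\Sigma_\varepsilon$ are negligible, and the result follows.

For the other cases, divide the dates into consecutive blocks of length $m=H+L$, with the last block possibly shorter. Write $Y_k$ and $\Phi_k$ for $Y_I$ and $\Phi_I$ on block $k$. Given $\mathcal E$, the date-$t$ summand depends only on errors dated $t-m,\dots,t$. The $Y_k$ are thus centered and 1-dependent.

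We use Theorem 2.6 of Chen and Shao (2004). For centered 1-dependent variables whose sum has unit variance, it bounds the Kolmogorov distance between the sum and $\mathcal N(0,1)$ by a universal constant times the sum of their third absolute moments. By Hölder's inequality, $\sum_k\Phi_k^{3/2}\le m^{1/2}T\bar F^3$. Together with (A.3), this bounds the conditional Kolmogorov distance of $S/\sqrt{\Sigma_\varepsilon}$ from $\mathcal N(0,1)$ by
$$C\bar F^3\sqrt{m/T}\,(NT\Sigma_\varepsilon)^{-3/2}=o_{\mathbb P}(1).$$
Since $X$ is $\mathcal E$-measurable, conditioning in the joint characteristic function yields
$$\big(X,\ S/\sqrt{\Sigma_\varepsilon}\big)\rightsquigarrow\mathcal N(0,I_{d+1}).\tag{A.9}$$

In case (b), the factor term and its variance are negligible. In case (c), the standardized estimator equals, up to $o_{\mathbb P}(1)$, the inner product of the vector in (A.9) with a nonrandom unit vector. Both conclusions follow from (A.9). ∎

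### A.8 Proof of Theorem 4.2

Let $\tilde\Sigma=T^{-2}\|\sum_kY_k\|^2$. Moments are conditional on $\mathcal E$.

*Step 1: Unbiasedness.* Take $i\ne j$ and $t\le t'$. Condition on $\mathcal H^-_{t'}$ and on all errors of assets other than $j$. Then $w_{it}u_{it}$ and $w_{jt'}$ are fixed, while $u_{jt'}$ is centered. By symmetry, $\mathbb E[Y_{k,i}Y_{l,j}]=0$ for all $k,l$ and all $i\ne j$. Hence $\mathbb E\tilde\Sigma=\Sigma_\varepsilon$.

*Step 2: Concentration.* Write
$$\Big\|\sum_kY_k\Big\|^2=\sum_k\big(\|Y_k\|^2+2Y_k^\top Y_{k+1}\big)+2\sum_{l\ge k+2}Y_k^\top Y_l .$$
The terms of the first sum are 2-dependent. By (A.3), its variance is at most $C\sum_k\Phi_k^2/N^2\le C\bar F^4mT/N^2$.

For $l\ge k+2$, independence, Step 1 and (A.3) give
$$\mathbb E(Y_k^\top Y_l)^2=\sum_i\mathbb EY_{k,i}^2\,\mathbb EY_{l,i}^2\le C\Phi_k\Phi_l/N^3 .$$
The terms indexed by $(k,l)$ and $(k',l')$ are uncorrelated unless each of $k'$ and $l'$ is within one of $\{k,l\}$. Otherwise, one centered vector is independent of the other three. Each term is therefore correlated with at most 36 terms, and the second sum has variance at most $C\bar F^4T^2/N^3$. Combining the two bounds,
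$$\operatorname{Var}(NT\tilde\Sigma\mid\mathcal E)\le C\bar F^4(m/T+1/N)=o_{\mathbb P}(1).$$

*Step 3: Part (a).* By the triangle inequality and (A.4),
$$|\hat\Sigma_\varepsilon^{1/2}-\tilde\Sigma^{1/2}|\le\|V\|=o_{\mathbb P}(\tau).$$
With Steps 1 and 2, this gives $\hat\Sigma_\varepsilon-\Sigma_\varepsilon=o_{\mathbb P}(\tau^2)$. Consistency of $\hat\Omega$ completes the proof of (a).

*Step 4: Part (b).* The proof of Theorem 3.1(b), with $\gamma=1$, gives
$$\sup_{\mathcal B}\frac{|S(\beta)|}{1+J\|\beta\|}=O_{\mathbb P}\big((NT)^{-1/2}\big),\qquad\sup_{\mathcal B}\frac{|U(\beta)|}{1+J\|\beta\|}=o_{\mathbb P}\big((NT)^{-1/2}\big).$$
Let $\mathcal C$ be the lattice cube centered at the origin. On $\mathcal C$ the function $S$ is a polynomial, so $|S(\beta)-S(0)|\le CJ\|\beta\|\sup_{\mathcal C}|S|$. Outside $\mathcal C$ we have $J\|\beta\|\ge c$. Therefore, uniformly over $\mathcal B$,
$$|S(\beta)-S(0)|=O_{\mathbb P}(1)\,J\|\beta\|/\sqrt{NT}.$$
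Since $J^2/N\to0$, it follows that, uniformly over $\mathcal B$,
$$\hat\mu(\beta)-\bar\mu(\beta)=\beta^\top\bar f+S(0)+o_{\mathbb P}(1)\,\tau(\beta).$$

Put $Z=\sqrt{NT}\,S(0)/\sigma_n$ and $y=\sqrt N\,\Omega^{1/2}\beta/\sigma_n$. The sequence $\sigma_n$ is bounded because $NT\Sigma_\varepsilon=O_{\mathbb P}(1)$. By part (a) at the origin, the statistic equals
$$\sup_y\frac{(y^\top X+Z)^2}{\|y\|^2+1}+o_{\mathbb P}(1).$$
The range of $y$ contains a ball about the origin whose radius diverges. The unit vectors $\pm(y,1)/\sqrt{\|y\|^2+1}$ thus become dense in the sphere. The supremum is then $\|X\|^2+Z^2+o_{\mathbb P}(1)$, which converges in distribution to $\chi^2_{d+1}$ by (A.9). ∎
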